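# Short proofs of the concentration inequalities for stochastic deep neural networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Caprio and Mukherjee state that a layer of a stochastic deep neural network whose norm is at most $\xi$ deviates from its mean by $t$ or more with probability at most $2e^{-t^2/(2\xi^2)}$. We prove this, with the stated constants, in a few lines from Chebyshev's inequality. A two-line convexity lemma then lowers the factor $2$ to the optimal $\sqrt e$, and also yields their martingale inequality in a sharper form. We include a direct proof of their optimal stopping theorem. No external concentration or stopping theorem is used.

## 1. Introduction

A stochastic deep neural network (SDNN) has random weights or random activations, so each of its layers outputs a random vector. The coordinates of that vector may depend on one another and on the earlier layers in an arbitrary way. Caprio and Mukherjee [1] ask how far such an output can be from its mean.

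Their main concentration theorem [1, Theorem 4 and Corollary 5] gives a Gaussian tail bound for any bounded layer, with constants that do not depend on the width. A companion result [1, Corollary 15] treats centered layers that form a martingale with bounded increments. The two statements make up their headline result [1, Proposition 1], and both are obtained by quoting other theorems.

We show that the main theorem needs no sub-Gaussian theory. Its bound is trivial for small and for large deviations, and in between it is weaker than Chebyshev's inequality.

### 1.1. Previous work

For bounded layers, the proof in [1] cites Jin, Netrapalli, Ge, Kakade and Jordan [4, Lemma 1]. That lemma is in turn proved by a reference to the scalar theory, and it gives the bound with $c\xi$ in place of $\xi$, for an unspecified absolute constant $c$. The theorem in [1] needs $c=1$.

In dimension one, $c=1$ follows from Hoeffding's lemma [3]. In general, one can apply Pinelis's inequality [10, Theorem 3.5] to the centered layer, but its norm is bounded only by $2\xi$, which gives $c=2$. We do not know a written proof of $c=1$ in higher dimension, although ours is elementary enough that it may be folklore.

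For martingales, [1] cites Hayes [2], who improved a bound of Kallenberg and Sztencel [6]. For ordinary martingales, the sharper bound that we prove is due to Pinelis [10, Theorem 3.5]. He estimates second derivatives of $\cosh(\lambda\|\cdot\|)$, and we take this test function from him.

The closest argument to our martingale proof is that of Juškevičius and Šileikis [5, Lemma 6], who use it to obtain finer tail bounds. They find the same affine majorant as we do, by working in the plane, passing to the boundary of a disk and differentiating. Related convexity arguments appear in [7, Lemma 8] and, for $\cosh\sqrt{s}$ with symmetric increments, in [12, Lemma C.1]. Bounding a convex function by its chord is Hoeffding's device [3].

The optimal stopping theorem [1, Theorem 9] is quoted from Peskir and Shiryaev [9, Theorem 1.2] and goes back to Snell [11].

### 1.2. Contributions

Informally, we prove the following.

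**Proposition 1.** *A layer of an SDNN has a dimension-free Gaussian tail around its mean in each of these cases:*

- *the layer is bounded;*
- *the centered layers form a very-weak martingale with bounded increments.*

The first case is Theorem 2, and its proof is our main contribution. It uses the variance identity, Markov's inequality, and a check of one convex function at two points. Proposition 4 finds the best leading constant.

The second case is Theorem 9. Here we shorten a known argument: expanding a square gives the majorant of [5] in any dimension, with no reduction or differentiation.

For completeness we also prove the stopping theorem, as Theorem 6. That proof condenses the classical argument by Doob decomposition (see [8, Chapter VI]), and we claim no new idea for it.

Two statements in [1] are false as printed and need small corrections. The bound for bounded layers cannot hold for all negative $t$, and the martingale bound is scaled incorrectly. Remarks 3 and 10 show that our results cover both statements on the whole parameter range where they are valid.

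Section 2 treats bounded layers, Section 3 the choice of depth, and Section 4 ReLU networks. Section 5 concludes. Appendix A states the martingale results, and Appendix B contains the proofs.

### 1.3. Notation

As in [1], $\nu^{(l)}(X)\in\mathbb R^{n_l}$ is the output of layer $l\in\{0,\dots,L\}$ on the random input $X$, and $\nu(X)=\nu^{(L)}(X)$. The symbols $P$ and $\mathbb E$ refer to all the randomness in the data and the network. We write $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ for the Euclidean norm and inner product. Relations between random variables hold almost surely.

## 2. Concentration inequalities

The results of this section make no assumption on the architecture, and no independence assumption.

### 2.1. Bounded layers

The main theorem is the following.

**Theorem 2** ([1, Theorem 4 and Corollary 5]). *Let $l\in\{1,\dots,L\}$, and suppose that $\|\nu^{(l)}(X)\|\le\xi$ for some $\xi>0$. Then, for all $t\ge0$,*

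$$
P\Big(\big\|\nu^{(l)}(X)-\mathbb E[\nu^{(l)}(X)]\big\|\ge t\Big)\le 2\exp\Big(-\frac{t^2}{2\xi^2}\Big).\tag{1}
$$

Taking $l=L$ gives concentration of the output of the whole network.

**Remark 3.** In [1], (1) is stated for all real $t$. For $t<0$ the left side equals $1$. So (1) is trivially true for $-\xi\sqrt{2\log2}\le t<0$, and false for every smaller $t$.

Also, any proof of (1) must use something specific to the Euclidean norm. A uniformly chosen standard basis vector of $\mathbb R^3$ has $\ell_1$ norm $1$ and lies at $\ell_1$ distance $4/3$ from its mean, whereas $2e^{-8/9}<1$. Thus scalar estimates on the norm and the triangle inequality cannot suffice. Our proof uses the Euclidean structure once, in the variance identity.

A slightly longer computation gives the best leading constant.

**Proposition 4.** *Under the hypothesis of Theorem 2,*

$$
\mathbb E\exp\Big(\frac{\|\nu^{(l)}(X)-\mathbb E[\nu^{(l)}(X)]\|^2}{2\xi^2}\Big)\le\sqrt e .
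$$

*Hence the leading factor $2$ in (1) can be replaced by $\sqrt e$. It cannot be replaced by any smaller number.*

### 2.2. Classification scores

A binary classifier compares a real score $s(\nu(X))$ with a threshold. Theorem 2 gives the concentration of this score without Hoeffding's lemma.

**Corollary 5** ([1, Proposition 6]). *If $a\le s(\nu(X))\le b$ with $a<b$, then, for all $t\ge 0$,*

$$
P\big(|s(\nu(X))-\mathbb E[s(\nu(X))]|\ge t\big)\le2\exp\Big(-\frac{2t^2}{(b-a)^2}\Big).
$$

## 3. Optimal number of layers

Let $N$ be the largest depth allowed, and let the real random variable $\gamma^{(k)}$ be the utility of depth $k$. Let $(\mathcal F_k)$ be any filtration to which $(\gamma^{(k)})$ is adapted, for instance the natural one used in [1].

Fix $L\in\{1,\dots,N\}$ and assume that $\gamma^{(L)},\dots,\gamma^{(N)}$ are integrable. Let $\mathfrak M_L$ be the set of stopping times with values in $\{L,\dots,N\}$. Define

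$$
S_N=\gamma^{(N)},\qquad S_k=\max\big\{\gamma^{(k)},\ \mathbb E[S_{k+1}\mid\mathcal F_k]\big\}\quad(L\le k<N),
$$

and put $\tau_L=\min\{k\ge L: S_k=\gamma^{(k)}\}$. The $S_k$ are adapted and integrable, and $\tau_L\in\mathfrak M_L$.

**Theorem 6** ([1, Theorem 9]). *For every $\tau\in\mathfrak M_L$ we have $S_L\ge\mathbb E[\gamma^{(\tau)}\mid\mathcal F_L]$, with equality for $\tau=\tau_L$. Moreover:*

*(i) $\tau_L$ maximizes $\mathbb E[\gamma^{(\tau)}]$ over $\mathfrak M_L$;*

*(ii) every maximizer $\tau_\star$ satisfies $\tau_L\le\tau_\star$.*

So $\tau_1$ is an optimal rule for choosing the depth, and no optimal rule selects a shallower network.

## 4. Application: stochastic ReLU networks

Consider the network

$$
\nu^{(l)}(X)=\sigma^{(l)}\big(A^{(l)}\nu^{(l-1)}(X)+b^{(l)}\big),
$$

where each $\sigma^{(l)}$ is the coordinatewise ReLU or the identity. The weights, the biases and $\nu^{(0)}(X)$ may have any joint distribution. The following is an explicit counterpart of [1, Proposition 10].

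**Corollary 7.** *Suppose that $\|\nu^{(0)}(X)\|\le\xi_0$, $\|A^{(l)}\|_{\mathrm{op}}\le\alpha_l$ and $\|b^{(l)}\|\le\beta_l$, for positive constants $\xi_0,\alpha_l,\beta_l$. Put $\xi_l=\alpha_l\xi_{l-1}+\beta_l$. Then layer $l$ satisfies (1) with $\xi=\xi_l$.*

## 5. Conclusion

The Gaussian bound for a bounded layer follows from its range and its variance. In particular, (1) carries no more information about a network than those two quantities do. Exponential moments are useful for finding the best leading constant and for accumulating increments over many layers. One chord inequality serves both purposes.

## Appendix A. Martingale inequalities

Suppose that all layers have width $p$, and put $Z^{(l)}=\nu^{(l)}(X)-\mathbb E[\nu^{(l)}(X)]$ for $l\ge1$. Following [1, 2], we set $Z^{(0)}=0$ and call $(Z^{(l)})$ a *very-weak martingale* if

$$
\mathbb E[Z^{(l)}\mid Z^{(l-1)}]=Z^{(l-1)}\qquad\text{for all } l\ge1.
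$$

This class includes the weak martingales of [1, Corollary 15].

The only tool we need bounds a function of $\|x+w\|$ by an affine function of $w$. Write $\hat x=x/\|x\|$, with $\hat 0=0$.

**Lemma 8** (cf. [5, Lemma 6]). *Let $f:[0,\infty)\to\mathbb R$ be convex and nondecreasing. Let $x,w$ be Euclidean vectors with $\|w\|\le1$, and put $r=\|x\|$ and $u=\langle\hat x,w\rangle$. Then*

$$
f(\|x+w\|^2)\le\frac{1+u}2f\big((r+1)^2\big)+\frac{1-u}2f\big((r-1)^2\big).
$$

The choice $f(s)=e^{s/2}$ gives Proposition 4. The choice $f(s)=\cosh(\lambda\sqrt s)$ gives the next result.

**Theorem 9.** *Let $(Z^{(l)})$ be a very-weak martingale with $\|Z^{(l)}-Z^{(l-1)}\|\le M$ for all $l\geq 1$, where $M>0$. Then, for all $l\ge1$ and $a>0$,*

$$
P\big(\|Z^{(l)}\|\ge Ma\big)\le2\exp\Big(-\frac{a^2}{2l}\Big)<2\exp\Big(1-\frac{(a-1)^2}{2l}\Big).\tag{2}
$$

The last expression is Hayes's bound. The proof applies to any very-weak martingale started at $0$, so it also covers the uncentered sequence of [1, Theorem 14].

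**Remark 10.** In [1], the last exponent is printed with $(Ma-1)^2$ in place of $(a-1)^2$. If $M\le1$, that version follows from (2), applied with $1$ and $Ma$ in place of $M$ and $a$.

For every $M>1$ the printed version is false. Take a symmetric random walk with steps $\pm M$, put $a=c\sqrt l$, and let $l\to\infty$. The printed bound and the central limit theorem would give $P(|G|\ge c)\le2e^{1-M^2c^2/2}$ for a standard normal $G$, which fails for large $c$.

## Appendix B. Proofs

We begin with the main theorem. Its proof uses nothing else in this paper.

**Proof of Theorem 2.** Put $V=\nu^{(l)}(X)/\xi$, $D=\|V-\mathbb EV\|$ and $y=t^2/\xi^2$. We must show that $P(D^2\ge y)\le2e^{-y/2}$. Since $\|V\|\le1$,

$$
D\le2\qquad\text{and}\qquad\mathbb ED^2=\mathbb E\|V\|^2-\|\mathbb EV\|^2\le1 .
$$

If $y<1$, the claimed bound exceeds $1$. If $y>4$, the probability is $0$. If $1\le y\le4$, Markov's inequality gives

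$$
P(D^2\ge y)\le\frac1y\le2e^{-y/2}.
$$

The last step holds because the convex function $e^{y/2}-2y$ is negative at both $y=1$ and $y=4$, as $\sqrt e<2$ and $e^2<8$. $\square$

We next prove the chord inequality and its two consequences.

**Proof of Lemma 8.** We have $|u|\le1$ and

$$
\|x+w\|^2\le r^2+2ru+1=\frac{1+u}2(r+1)^2+\frac{1-u}2(r-1)^2 .
$$

Apply $f$, using first monotonicity and then convexity. $\square$

**Proof of Proposition 4.** Put $V=\nu^{(l)}(X)/\xi$. Apply Lemma 8 with $f(s)=e^{s/2}$, $x=-\mathbb EV$ and $w=V$. Here $\mathbb Eu=-r$, so

$$
\mathbb E\,e^{\|V-\mathbb EV\|^2/2}\le e^{(1+r^2)/2}(\cosh r-r\sinh r).
$$

The right side is at most $\sqrt e$, because

$$
\cosh r-r\sinh r=\sum_{k\ge0}\frac{(1-2k)r^{2k}}{(2k)!}\le1-\frac{r^2}2\le e^{-r^2/2}.
$$

Markov's inequality gives the tail bound. For optimality, let the layer equal $v$ or $-v$ with equal probabilities, where $\|v\|=\xi$. At $t=\xi$ the probability in (1) is $1$, so the leading factor must be at least $\sqrt e$. $\square$

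**Proof of Theorem 9.** By scaling, assume $M=1$. For $\lambda>0$, the function

$$
f(s)=\cosh(\lambda\sqrt s)=\sum_{k\ge0}\frac{\lambda^{2k}s^k}{(2k)!}
$$

is convex and nondecreasing on $[0,\infty)$, since its coefficients are nonnegative. Lemma 8, with $x=Z^{(j-1)}$ and $w=Z^{(j)}-Z^{(j-1)}$, gives

$$
\cosh(\lambda\|Z^{(j)}\|)\le\cosh(\lambda)\cosh(\lambda\|x\|)+\sinh(\lambda)\,\big\langle\sinh(\lambda\|x\|)\,\hat x,\ w\big\rangle .
$$

The last term has mean zero, because $x$ is bounded and $\mathbb E[w\mid x]=0$. Taking expectations for $j=1,\dots,l$, we get

$$
\mathbb E\cosh(\lambda\|Z^{(l)}\|)\le(\cosh\lambda)^l\le e^{l\lambda^2/2},
$$

where the second step uses $(2k)!\ge2^kk!$. Since $\cosh(\lambda a)\ge e^{\lambda a}/2$, Markov's inequality gives

$$
P(\|Z^{(l)}\|\ge a)\le2e^{l\lambda^2/2-\lambda a}.
$$

The choice $\lambda=a/l$ proves the first inequality in (2). The second holds because its exponents differ by $1+(2a-1)/(2l)>0$. $\square$

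It remains to prove the stopping theorem and the two corollaries.

**Proof of Theorem 6.** Put $\Delta_k=S_k-\mathbb E[S_{k+1}\mid\mathcal F_k]$. For $\tau\in\mathfrak M_L$, telescoping gives

$$
S_L=S_\tau+\sum_{k=L}^{N-1}\mathbf 1_{\{\tau>k\}}(S_k-S_{k+1}).
$$

Since $\{\tau>k\}\in\mathcal F_k$, the tower property yields

$$
S_L-\mathbb E[\gamma^{(\tau)}\mid\mathcal F_L]
=\mathbb E\Big[\big(S_\tau-\gamma^{(\tau)}\big)+\sum_{k=L}^{N-1}\mathbf 1_{\{\tau>k\}}\Delta_k\ \Big|\ \mathcal F_L\Big].\tag{3}
$$

Every term on the right is nonnegative by the definition of $S_k$, which proves the inequality.

For $\tau=\tau_L$ every term vanishes. Indeed $S_{\tau_L}=\gamma^{(\tau_L)}$, and on $\{\tau_L>k\}$ we have $S_k>\gamma^{(k)}$, which forces $\Delta_k=0$. This proves the equality, and taking expectations gives (i).

If $\tau_\star$ is a maximizer, both sides of (3) have mean zero for $\tau=\tau_\star$. Hence $S_{\tau_\star}=\gamma^{(\tau_\star)}$, and so $\tau_L\le\tau_\star$. $\square$

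**Proof of Corollary 5.** The proof of Theorem 2 applies to any bounded random vector. Apply it to $s(\nu(X))-(a+b)/2$ with $\xi=(b-a)/2$. $\square$

**Proof of Corollary 7.** Neither activation increases the norm, so $\|\nu^{(l)}(X)\|\le\alpha_l\|\nu^{(l-1)}(X)\|+\beta_l$. By induction $\|\nu^{(l)}(X)\|\le\xi_l$, and Theorem 2 applies. $\square$
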